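# Tight Worst-Case Gaps for the Penalty Formulation of Multiple-Pairs Shortest-Path Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be gained by strengthening the penalties (big-$M$ values) in the compact formulation of multiple-pairs shortest-path interdiction. Croella et al. (2026) showed that a componentwise smallest valid penalty vector exists. We determine the worst-case ratio between the relaxation bound of this vector and the optimal value. On directed graphs with $n$ vertices and arbitrary positive integer lengths and costs, the ratio is $\Theta(\sqrt n)$ for a single pair, $\Theta(n)$ for all pairs, and $\Theta(n^2)$ for arbitrary sets of pairs. If parallel arcs are allowed, the single-pair ratio is $\sqrt{2(n-1)}$ up to an additive error of $2$. The lower bounds persist when every pair has its own penalties and the leader's feasible set is convexified. The upper bounds already hold for a suitable uniform penalty. We then prove that, unless P = NP, no polynomial-time rule for valid penalties approximates the bound of the smallest penalties within a factor of $\sqrt n/20$, $n^{1-\varepsilon}$, or $n^2/400$ in the three respective cases, for any fixed $\varepsilon>0$. For a single pair, this holds even on instances on which the smallest penalties have ratio at most $1+\varepsilon$.

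**Keywords.** Network interdiction, shortest paths, big-$M$ values, integrality gap, hardness of approximation.

**MSC 2020.** 90C10, 90C35, 90C60.

## 1. Introduction

Consider a directed graph $\mathcal G=(\mathcal V,\mathcal A)$ with $n$ vertices, whose arcs carry positive integer lengths $\ell_a$ and interdiction costs $c_a$. We are also given an integer budget $b\ge1$ and a nonempty set $\mathcal K$ of *requested pairs* of distinct vertices. A set $I\subseteq\mathcal A$ is *feasible* if its cost $c(I)$ is at most $b$, and $d^I(w,t)$ is the distance from $w$ to $t$ after its removal. The *multiple-pairs shortest-path* (MPSP) *interdiction problem* asks for
$$
\psi:=\max\Big\{\sum_{(w,t)\in\mathcal K}d^I(w,t):\ I\text{ feasible}\Big\}.
$$
Its main special cases are the *single-pair* case and the *all-pairs* case, in which every ordered pair of distinct vertices is requested.

The usual mixed-integer model keeps an interdicted arc in the graph, lengthens it by a penalty, and dualizes the shortest-path problems (Israeli and Wood 2002). Croella et al. (2026) prove that, among the penalties that reproduce all requested residual distances, there is a componentwise smallest vector $\eta$. They also give polynomial-time rules for valid penalties. In their all-pairs experiments, the best rule lowers the mean relaxation gap from $102.5\%$ to $4.6\%$, and on small instances it agrees with $\eta$ on most entries.

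The vector $\eta$ marks the limit of penalty strengthening, which raises two questions. How strong is the relaxation at this limit? How closely can an efficient rule approach it? We address both in the worst case.

### 1.1. Contribution and Outline

Let $z(M)$ be the relaxation bound obtained with penalties $M$. We call $z(M)/\psi$ the *gap* of $M$. We are not aware of earlier worst-case bounds on the gap of $\eta$. Our results are the following; see also Table 1.

(i) We prove upper bounds on the gap of $\eta$ that do not depend on the lengths, the costs, or the budget. The main tool rounds fractional distance labels to an interdiction without exceeding the budget. For all pairs, a second argument removes a factor $\sqrt{\log n}$ that this rounding would lose.

(ii) We construct instances that match these bounds up to constant factors. They remain effective if the formulation is disaggregated by pairs and all valid inequalities of the leader's knapsack set are added.

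(iii) Assuming P ≠ NP, we show that polynomial-time rules can be almost as far from $z(\eta)$ as $z(\eta)$ can be from $\psi$. We also give a simple cap on the penalties that guarantees a gap of $O(n|\mathcal K|)$.

**Table 1.** Results for simple directed graphs with general lengths and costs.

| Requested pairs | Worst-case gap of $\eta$ is at least | Gap of $\eta$ is at most | Ratio $z(M)/z(\eta)$ that no polynomial-time rule guarantees, unless P = NP |
|---|---|---|---|
| single pair | $\sqrt{n/3}-O(1)$ | $\sqrt{2(n-1)}+2$ | $\sqrt n/20$ |
| all pairs | $n/4-2$ | $21n$ | $n^{1-\varepsilon}$ |
| arbitrary | $n^2/8-O(n)$ | $(1+\sqrt2)n^2$ | $n^2/400$ |

Section 2 discusses earlier work, and Section 3 defines the relaxations. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats polynomial-time rules, and Section 7 lists open questions.

## 2. Related Literature

Two lines of work are relevant here: bounds for interdiction relaxations, and the complexity of choosing big-$M$ values.

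### 2.1. Relaxations of Interdiction Problems

For one pair, our relaxation is a bounded version of the continuous arc-lengthening problem of Fulkerson and Harding (1977). Israeli and Wood (2002) observe that it deteriorates as the penalties grow. Pacheco et al. (2026) identify additional inequalities that close the gap for shortest-path followers and show that separating them is NP-hard. For maximum-flow interdiction, Altner et al. (2010) prove that the standard formulation has an unbounded integrality gap. Baier et al. (2010) determine the integrality gaps of length-bounded cuts. Their ratio compares cut costs at a fixed distance and involves no penalties.

We compare distances at a fixed budget, with penalties chosen optimally for each instance. Our upper bounds build on the classical idea of averaging over the level cuts of a distance function; see, e.g., Leighton and Rao (1999).

### 2.2. Complexity of Choosing Penalties

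Lim and Smith (2007) use arc- and commodity-dependent penalties in flow interdiction. Kleinert et al. (2020) prove hardness results for verifying big-$M$ values in bilevel optimization. Closest to Section 6 is the result of Fattahi et al. (2019) that the smallest big-$M$ values in transmission switching are NP-hard to approximate within any constant. Such a result concerns individual coefficients, and a poorly estimated coefficient need not affect the relaxation. Our hardness results concern the relaxation bound itself.

For one pair, approximating $\psi$ is NP-hard within factors below $2$ (Khachiyan et al. 2008), and within any constant under the Unique Games Conjecture (Lee 2017). We obtain polynomial factors for $z(\eta)$ without using these results. We only need a vertex-cover gadget of the type used by Baier et al. (2010).

## 3. Problem Statement and Formulations

Unless stated otherwise, $\mathcal G$ is simple and strongly connected. An arc is *protected* if $c_a>b$. Let $\mathcal R$ be the set of *roots*, i.e., origins of requested pairs. For $w\in\mathcal R$, let $\mathcal T_w$ be its set of requested destinations and $\kappa_w:=|\mathcal T_w|$. As in Croella et al. (2026), the following is assumed throughout.

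**Assumption 1.** No feasible set disconnects a requested pair.

### 3.1. The Compact Formulation and Its Smallest Penalties

Let $\bar{\mathcal X}:=\{x\in[0,1]^{\mathcal A}:\sum_a c_ax_a\le b\}$, and let $\mathcal X$ be the set of its binary points. Given penalties $M(a,w)\ge0$, the compact formulation maximizes $\sum_{(w,t)\in\mathcal K}\pi_{tw}$ over $x\in\mathcal X$ and labels $\pi\ge0$ with $\pi_{ww}=0$, subject to
$$
\pi_{vw}-\pi_{uw}\le \ell_a+M(a,w)x_a,\qquad w\in\mathcal R,\ a=(u,v)\in\mathcal A.
$$
The right-hand side is the *penalized length* of $a$. For fixed $x$, the penalized distances are optimal labels. Hence, the linear relaxation has value
$$
z(M)=\max_{x\in\bar{\mathcal X}}\ \sum_{(w,t)\in\mathcal K}\ \min_{P:\,w\text{–}t\text{ path}}\ \sum_{a\in P}\big(\ell_a+M(a,w)x_a\big).\tag{1}
$$
This value is nondecreasing in $M$. For a number $U$, we write $z(U)$ when all penalties equal $U$.

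Penalties are *valid* if, at the incidence vector of every feasible $I$, the penalized distance of every requested pair $(w,t)$ is $d^I(w,t)$. We use the following characterization.

**Proposition 1** (Croella et al. 2026, Section 5.1). *Penalties $M$ are valid if and only if $M\ge\eta$. Here $\eta$ vanishes on protected arcs and, for every other arc $a=(u,v)$,*
$$
\eta(a,w):=\max\Big\{0,\ \max_{I\ni a\text{ feasible}}\ \max_{t\in\mathcal T_w}\big(d^I(w,t)-d^I(w,u)-\ell_a-d^I(v,t)\big)\Big\}.
$$

Since $d^{I\setminus\{a\}}(w,t)=\min\{d^I(w,t),\,d^I(w,u)+\ell_a+d^I(v,t)\}$, we can write
$$
\eta(a,w)=\max_{t\in\mathcal T_w}\eta(a,w,t),\qquad
\eta(a,w,t):=\max_{I\text{ feasible}}\big(d^I(w,t)-d^{I\setminus\{a\}}(w,t)\big).\tag{2}
$$
In words, the smallest penalty of an arc is the largest drop in a requested distance caused by restoring that arc.

### 3.2. A Stronger and a Weaker Relaxation

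The formulation can be strengthened by giving every pair its own labels and penalties. By Proposition 1, applied to one pair at a time, the smallest valid choice is then $\eta(a,w,t)$. Let $z^\circ$ be the value of (1) with these penalties and with $\operatorname{conv}(\mathcal X)$ in place of $\bar{\mathcal X}$.

In the other direction, let $\Delta$ be the maximum of $d^I(w,t)$ over all feasible sets and requested pairs. By (2), we have $\eta\le\Delta\le\psi$. The uniform penalty $\Delta$ is therefore valid, and
$$
\psi\le z^\circ\le z(\eta)\le z(\Delta).\tag{3}
$$
We prove our upper bounds for $z(\Delta)$ and our lower bounds for $z^\circ$.

**Remark 2** (Conventions for constructions). We describe some instances with parallel arcs, without strong connectivity, or with nonnegative rational lengths, and evaluate them by (1) and (2). They are converted to the standard form in three steps.

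First, a parallel arc $(u,v)$ is replaced by an arc $(u,y)$ with the same data and a protected arc $(y,v)$ of length zero. This changes no value if the new vertex $y$ is in no requested pair.

Second, if the graph is not strongly connected, all missing arcs are added as protected arcs of length $2n^2\max_a\ell_a$. They are too long to affect (1) or (2) with the smallest penalties.

Third, a rational $\tau>0$ is added to every length, and the lengths are scaled to integers. Before scaling, every finite residual distance and every value in (2) changes by at most $(n-1)\tau$. Thus, $\psi$, $z^\circ$, and $z(\eta)$ change by at most $n^4\tau$. Every ratio below is therefore approached arbitrarily closely by standard instances.

## 4. Upper Bounds on the Gap

The proofs in this section also apply to graphs with parallel arcs.

### 4.1. Rounding Distance Labels

Fix $x\in\bar{\mathcal X}$, $U>0$, and labels $\pi\in\mathbb R^{\mathcal V}$ with $\pi_v-\pi_u\le\ell_a+Ux_a$ for all $a=(u,v)$. Order the vertices so that $\pi_{v_1}\le\dots\le\pi_{v_n}$. For $1\le i<n$, define
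$$
S_i:=\{v_1,\dots,v_i\},\qquad \delta_i:=\pi_{v_{i+1}}-\pi_{v_i},\qquad
k_i:=|\{(w,t)\in\mathcal K:w\in S_i,\ t\notin S_i\}|.
$$
The next proposition limits how widely the labels can be spread.

**Proposition 3** (Spread of the labels). *Let $J$ be a nonempty set of indices with $k_i\ge1$, and let $\omega_i\in(0,1]$ for $i\in J$. Then*
$$
\sum_{i\in J}\omega_i\delta_i\ \le\ U+\psi\max_{i\in J}\frac{\omega_i}{k_i}+\sqrt{2U\psi\sum_{i\in J}\frac{\omega_i^2}{k_i}}.
$$

*Proof.* Let $\mathcal A_i$ be the set of arcs leaving $S_i$. For $a=(u,v)$, set $\rho_a:=\ell_a/(\pi_v-\pi_u)$ if $\pi_v-\pi_u>\ell_a$, and $\rho_a:=1$ otherwise. Since $\sum_{i:a\in\mathcal A_i}\delta_i=\max\{0,\pi_v-\pi_u\}$, we have
$$
\rho_a\sum_{i:a\in\mathcal A_i}\delta_i\le\ell_a,\qquad (1-\rho_a)\sum_{i:a\in\mathcal A_i}\delta_i\le Ux_a.\tag{4}
$$
For $\lambda\in[0,\delta_i]$, define $I_i(\lambda):=\{a\in\mathcal A_i:\rho_a\delta_i<\lambda\}$ and $g_i(\lambda):=c(I_i(\lambda))$. The second inequality in (4) gives
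$$
\sum_{i=1}^{n-1}\int_0^{\delta_i}g_i(\lambda)\,d\lambda=\sum_{a\in\mathcal A}c_a(1-\rho_a)\sum_{i:a\in\mathcal A_i}\delta_i\le Ub.\tag{5}
$$

*Combining cuts.* For every $J'\subseteq J$ and all $\lambda_i\in[0,\delta_i]$, we claim that
$$
\sum_{i\in J'}g_i(\lambda_i)\le b\quad\Longrightarrow\quad\sum_{i\in J'}k_i\lambda_i\le\psi.\tag{6}
$$
Indeed, $I:=\bigcup_{i\in J'}I_i(\lambda_i)$ is then feasible. By (4), every arc $a\notin I$ satisfies $\ell_a\ge\sum_{i\in J':a\in\mathcal A_i}\lambda_i$. A $w$–$t$ path meets $\mathcal A_i$ whenever $w\in S_i$ and $t\notin S_i$. Thus, $d^I(w,t)$ is at least the sum of $\lambda_i$ over these indices $i\in J'$. Summing over $\mathcal K$ proves (6).

*Choosing the cuts.* Fix $\alpha>0$. For $i\in J$, let $\lambda_i$ be the largest $\lambda\in[0,\delta_i]$ with
$$
\frac{1+\alpha}{b}\,g_i(\lambda)\le\min\Big\{1,\frac{\alpha k_i\lambda}{\psi}\Big\}.\tag{7}
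$$
It exists because $g_i(0)=0$ and $g_i$ is left-continuous.

Suppose that $\sum_{i\in J}g_i(\lambda_i)>b$. Each term is at most $b/(1+\alpha)$. Adding terms one at a time, we find $J'\subseteq J$ with
$$
\frac{\alpha b}{1+\alpha}<\sum_{i\in J'}g_i(\lambda_i)\le b.
$$
Then (7) yields $\sum_{i\in J'}k_i\lambda_i>\psi$, contradicting (6). Hence, (6) applies to $J$ itself, and
$$
\sum_{i\in J}\omega_i\lambda_i\le\psi\max_{i\in J}\frac{\omega_i}{k_i}.\tag{8}
$$

*Bounding the remainder.* For $\lambda\in(\lambda_i,\delta_i]$, Inequality (7) fails. Since $\omega_i\le1$, this implies
$$
\omega_i\le\frac{1+\alpha}{b}\,g_i(\lambda)+\max\Big\{0,\ \omega_i-\frac{\alpha k_i\lambda}{\psi}\Big\}.
$$
The last term has integral $\omega_i^2\psi/(2\alpha k_i)$ over $[0,\infty)$. Integrating over $(\lambda_i,\delta_i]$, summing over $J$, and using (5), we obtain
$$
\sum_{i\in J}\omega_i(\delta_i-\lambda_i)\le(1+\alpha)U+\frac{\psi}{2\alpha}\sum_{i\in J}\frac{\omega_i^2}{k_i}.
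$$
Adding (8) and minimizing over $\alpha$ completes the proof. ∎

### 4.2. Single Pairs and Arbitrary Pair Sets

Applying Proposition 3 to each root bounds the relaxation in terms of the largest penalty.

**Corollary 4** (Square-root bound). *For every $U>0$,*
$$
z(U)\le\sum_{w\in\mathcal R}\Big(\psi+\kappa_wU+\sqrt{2(n-1)\kappa_wU\psi}\Big).
$$
*In particular, $z(\Delta)/\psi$ is at most $2+\sqrt{2(n-1)}$ for a single pair and at most $(1+\sqrt2)n^2$ for every pair set.*

*Proof.* Fix $x\in\bar{\mathcal X}$ and $w\in\mathcal R$. Let $\pi$ be the distances from $w$ for the lengths $\ell_a+Ux_a$, so that $v_1=w$. With $r_i:=|\mathcal T_w\setminus S_i|$, we have $\sum_{t\in\mathcal T_w}\pi_t=\sum_i r_i\delta_i$ and $r_i\le k_i$.

Take $J=\{i:r_i\ge1\}$ and $\omega_i=r_i/\kappa_w$. Both $\omega_i/k_i$ and $\omega_i^2/k_i$ are at most $1/\kappa_w$. Proposition 3, multiplied by $\kappa_w$, bounds the contribution of $w$ as stated. The last assertions follow from $\Delta\le\psi$ and $\kappa_w\le n-1$. ∎

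### 4.3. The All-Pairs Case

When all pairs are requested, the triangle inequality makes $\Delta$ much smaller than $\psi$. For feasible $I$ and $w\ne t$,
$$
(n-1)\,d^I(w,t)\le d^I(w,t)+\sum_{y\ne w,t}\big(d^I(w,y)+d^I(y,t)\big)\le\psi.
$$
Thus, $\Delta\le\psi/(n-1)$. Applying Proposition 3 to each root, now with $k_i=i(n-i)$, gives a gap of $O(n\sqrt{\log n})$. The logarithm comes from the small sets $S_i$. We avoid it by finding one vertex that is close to most others in both directions.

**Proposition 5** (All-pairs bound). *In the all-pairs case, $z(\Delta)\le21n\psi$.*

*Proof.* Set $U:=\psi/(n-1)\ge\Delta$ and fix $x\in\bar{\mathcal X}$. Let $L$ denote path length and $D$ distance with respect to the lengths $\ell_a+Ux_a$. It suffices to prove $\sum_{w\ne t}D(w,t)\le21n\psi$.

Among the simple paths $P$ with $L(P)\le5U$, single vertices included, choose one with the largest number $p$ of vertices. Split it at a middle vertex $y$ into a prefix $P_1$ ending at $y$ and a suffix $P_2$ starting at $y$. Each part has at least $p/2$ vertices. Call an arc *short* if $\ell_a\le4U/p$.

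*Most vertices are close to $y$.* Let $\xi(v)$ be the minimum of $\sum_{a\in Q}x_a$ over the paths $Q$ of short arcs from a vertex of $P_2$ to $v$, with $\xi(v)=\infty$ if there is none. Put $Y_\theta:=\{v:\xi(v)\le\theta\}$.

A short arc $a$ leaves $Y_\theta$ only for $\theta$ in an interval of length at most $x_a$. By averaging, there is $\theta\in[0,1]$ for which the short arcs leaving $Y_\theta$ cost at most $b$. After their removal, every path from $Y_\theta$ to its complement has original length greater than $4U/p$. If $|Y_1|\le n/2$, then $p/2\le|Y_\theta|\le n/2$, and therefore
$$
\psi\ge\frac{4U}{p}\cdot\frac p2\cdot\frac n2=nU>\psi.
$$
This contradiction shows that $|Y_1|>n/2$.

Every $v\in Y_1$ is reached from $P_2$ by a simple path $Q$ of short arcs with $\sum_{a\in Q}x_a\le1$. If $Q$ had at least $p$ arcs, its first $p$ arcs would form a path with $p+1$ vertices and $L$-length at most $4U+U$, contrary to the choice of $P$. Hence, $Q$ has fewer than $p$ arcs and $L(Q)\le5U$. It follows that
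$$
D(y,v)\le L(P_2)+5U\quad\text{for more than }n/2\text{ vertices }v.\tag{9}
$$

*The remaining vertices.* Take $\pi_v=D(y,v)$, $J=\{i:n/2<i<n\}$, and $\omega_i=(n-i)/n$. Since $k_i=i(n-i)$, we have $\omega_i/k_i\le1/n$ and $\sum_{i\in J}\omega_i^2/k_i\le1/(2n)$. As $\psi\le nU$, Proposition 3 gives $\sum_{i\in J}\omega_i\delta_i\le3U$; this is trivial if $J$ is empty. With $j=\lfloor n/2\rfloor+1$, Inequality (9) now yields
$$
\sum_tD(y,t)\le n\pi_{v_j}+\sum_{i\in J}(n-i)\delta_i\le n\big(L(P_2)+8U\big).
$$

Reversing all arcs preserves $\psi$ and the maximality of $P$. The same argument therefore gives $\sum_wD(w,y)\le n(L(P_1)+8U)$. Routing every pair through $y$, we conclude that
$$
\sum_{w\ne t}D(w,t)\le(n-1)\,n\,\big(L(P)+16U\big)\le21n\psi.\qquad∎
$$

## 5. Matching Lower Bounds

In each construction, an arc has a large smallest penalty because it is critical under one particular interdiction. The relaxation collects a fraction of this penalty without paying for the other arcs of that interdiction. We use the conventions of Remark 2.

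### 5.1. A Single Pair

The first construction shows that the order $\sqrt n$ is attained on simple graphs.

**Proposition 6.** *For every $b\ge2$, there is a single-pair instance without parallel arcs, with $n=3b^2+1$ and $z^\circ/\psi\ge b$.*

*Proof.* Join $s$ to $t$ by $b^2$ blocks in series. Each block consists of three parallel arcs: one of length $0$ and cost $1$, one of length $1$ and cost $b-1$, and a protected one of length $b$. Subdividing two arcs per block gives $3b^2+1$ vertices.

Spending $j$ units of budget in a block raises its length to at most $j$, with equality for $j=b$. Hence, $\psi=b$. If both interdictable arcs of a block are removed, restoring the first one lowers the distance from $b$ to $0$. Its smallest penalty is thus $b$.

Set $x_a=1/b$ on the first arc of every block. This point is the average of $b$ feasible sets of $b$ arcs each, so it lies in $\operatorname{conv}(\mathcal X)$. Every block has penalized length $1$, and $z^\circ\ge b^2$. ∎

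With parallel arcs, even the leading constant of Corollary 4 is best possible.

**Proposition 7** (Sharp constant). *If parallel arcs are allowed, the supremum of $z(\eta)/\psi$ over the single-pair instances with $n$ vertices differs from $\sqrt{2(n-1)}$ by at most $2$. The same holds for $z^\circ/\psi$, and unit costs suffice.*

*Proof.* The upper bound is Corollary 4. For the lower bound, let $r:=\sqrt{(n-1)/2}$, take an integer $h\ge1$, and set $b:=h+\lceil r(h+1)\rceil$. Join $s$ to $t$ by $n-1$ blocks in series, each consisting of $b+1$ parallel arcs of lengths $0,1,\dots,b$. Add a return arc $(t,s)$. All costs are $1$, so $\bar{\mathcal X}=\operatorname{conv}(\mathcal X)$.

As before, $\psi=b$. Removing the $b$ shortest arcs of a block shows that its arc of length $j<b$ has smallest penalty at least $b-j$. For $j<h$, give this arc the value $x_a=(h-j)/(b-j)$. The budget used is at most
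$$
(n-1)\,\frac{h(h+1)}{2(b-h)}\le rh\le b.
$$
Every block has penalized length at least $h$, so $z^\circ/\psi\ge(n-1)h/b$. As $h\to\infty$, this tends to $2r^2/(1+r)\ge2r-2$. ∎

### 5.2. Several Pairs

With several pairs, a constant budget is enough to reach the worst case.

**Proposition 8.** *For every $n\ge6$, there is an all-pairs instance with $b=3$ and $z^\circ/\psi\ge n/4-2$.*

*Proof.* The vertices are $p_1,p_2,q,o$ and a set $W$ of size $n-4$. For $w\in W$ and $j\in\{1,2\}$, the arcs are:

- $(w,p_j)$, of length $0$ and cost $1$;
- $a_j=(p_j,q)$, of length $0$ and cost $2$;
- $(o,q)$ and $(q,y)$ for all $y\ne q$, protected and of length $0$;
- $(y,o)$ for all $y\notin\{o,q\}$, protected and of length $1$.

All residual distances are at most $1$. A root contributes nothing if it reaches $q$ at length zero; otherwise, call it *cut off*. If neither $a_1$ nor $a_2$ is removed, at most one root is cut off. If $a_j$ is removed, only $p_j$ and at most one vertex of $W$ are cut off. Thus, $0<\psi\le2(n-1)$.

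For distinct $w,t\in W$, the feasible set $\{a_j,(w,p_{3-j})\}$ shows that $\eta(a_j,w,t)=1$. The point with $x_{a_1}=x_{a_2}=1/2$ and all other entries zero lies in $\operatorname{conv}(\mathcal X)$. It gives each such pair penalized distance $1/2$. Hence,
$$
\frac{z^\circ}{\psi}\ge\frac{(n-4)(n-5)}{4(n-1)}\ge\frac n4-2.\qquad∎
$$

For a suitable pair set, every feasible interdiction can be confined to a single pair.

**Proposition 9.** *For every $N\ge1$, there is an instance with $n=2N+8$, $b=5$, and $z^\circ/\psi\ge N^2/2$.*

*Proof.* Let $\mathcal K=W\times T$ for disjoint sets $W$ and $T$ of size $N$. Join every requested pair by a protected arc of length $1$. For $j=1,\dots,4$, add vertices $p_j,q_j$ and the zero-length arcs $(w,p_j)$, $a_j=(p_j,q_j)$, and $(q_j,t)$, for all $w\in W$ and $t\in T$. These arcs form *class $j$*.

Each $a_j$ costs $2$. The arcs $(w,p_j)$ with $j\le2$ and $(q_j,t)$ with $j\ge3$ cost $1$. All other arcs are protected.

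Suppose that a feasible set $I$ gives a pair $(w,t)$ distance $1$. Then $I$ meets all four classes. Since $b=5$, in at least three classes it consists of a single arc of cost $1$. One of these classes has $j\le2$ and determines $w$. Another has $j\ge3$ and determines $t$. Hence, at most one pair has positive distance.

Conversely, for any pair and any $j$, we can remove $a_j$ and the unit-cost arcs on the other three routes of that pair. Thus, $\psi=1$ and $\eta(a_j,w,t)=1$. The average of the incidence vectors of $\{a_1,a_2\}$ and $\{a_3,a_4\}$ gives every pair penalized distance $1/2$. ∎

Combining (3) with Corollary 4 and Propositions 5, 6, 8, and 9 gives our first main result.

**Theorem 10** (Worst-case gap). *Let $z$ be any of $z^\circ$, $z(\eta)$, and $z(\Delta)$. Consider the instances satisfying Assumption 1 on simple, strongly connected graphs with at most $n$ vertices and positive integer lengths and costs. The supremum of $z/\psi$ is $\Theta(\sqrt n)$ for a single pair, $\Theta(n)$ for all pairs, and $\Theta(n^2)$ for arbitrary pair sets.*

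For $z(\eta)$, the linear all-pairs gap needs neither protected arcs nor asymmetry.

**Example 11.** Take the complete bidirected graph on $V_1\cup V_2\cup\{u_1,u_2,u_3\}$, where $|V_1|=|V_2|=N\ge4$, with unit costs and $b=2$. Fix $p\in V_1$ and $q\in V_2$. Give length $0$, in both directions, to the edges inside $V_1$, the edges inside $V_2$, and the edges $pu_j$ and $u_jq$. All other lengths are $1$.

The zero-length subgraph loses strong connectivity only if both of its arcs entering some $u_j$, or both leaving it, are removed. Hence, $\psi=n-1$, and $\eta((p,u_j),w)=1$ for $w\in V_1$. Setting $x_a=2/3$ on the three arcs $(p,u_j)$ gives $z(\eta)\ge2N^2/3$. The gap is at least $n/6-O(1)$.

## 6. Poly-Time Computable Penalty Rules

A *rule* is a deterministic polynomial-time algorithm that returns valid rational penalties $M$ for every instance of the case under consideration.

### 6.1. A Hard Subnetwork

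Our reductions use an acyclic network $\mathcal H$ with source $s'$ and sink $t'$. Each of its arcs is protected or has cost $1$. All $s'$–$t'$ paths have integer length at least $3$, and there is a protected path of length $5$. For an integer $k$, call $(\mathcal H,k)$ *positive* if removing at most $k$ unit-cost arcs can raise the $s'$–$t'$ distance to $5$. Otherwise, call it *negative*; the distance then stays at most $4$.

The following statement is a variant of the hardness result of Baier et al. (2010). We prove it for completeness.

**Proposition 12.** *Deciding whether $(\mathcal H,k)$ is positive is NP-hard.*

*Proof.* Let $F$ be an undirected graph on $\{1,\dots,\nu\}$. For every vertex $i$, create a path $s'\to i^-\to i^+\to t'$ of three arcs with unit lengths and costs. Add protected arcs of length $2$ parallel to its two outer arcs. For every edge $ij$ with $i<j$, add a protected arc $(i^-,j^+)$ of length $2$. Finally, add a protected arc $(s',t')$ of length $5$ and subdivide the parallel protected arcs.

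A set of unit-cost arcs meets all $s'$–$t'$ paths of length at most $4$ exactly when it contains:

- for every vertex $i$, the middle arc or both outer arcs of its path;
- for every edge $ij$ with $i<j$, the arc $(s',i^-)$ or the arc $(j^+,t')$.

A vertex cover $C$ gives such a set of size $\nu+|C|$, by choosing the outer arcs for $i\in C$ and the middle arc otherwise. Conversely, in any such set, the vertices with a chosen outer arc form a cover, and each accounts for at least two arcs. Thus, $(\mathcal H,k)$ is positive if and only if $F$ has a vertex cover of size at most $k-\nu$. ∎

### 6.2. Hardness of Approximating the Strongest Bound

We let a route of length $4$ through an arc $a$ compete with $\mathcal H$. Restoring $a$ on this route helps only if $(\mathcal H,k)$ is positive. The relaxation then amplifies the resulting difference in the penalty of $a$.

**Theorem 13** (Limits of poly-time rules). *Fix a rational $\varepsilon\in(0,1]$. Unless P = NP, no rule guarantees any of the following:*

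*(i) $z(M)\le(\sqrt n/20)\,z(\eta)$ on all sufficiently large single-pair instances with $z(\eta)\le(1+\varepsilon)\psi$;*

*(ii) $z(M)\le n^{1-\varepsilon}z(\eta)$ on all sufficiently large all-pairs instances;*

*(iii) $z(M)\le(n^2/400)\,z(\eta)$ on all sufficiently large instances with arbitrary pair sets.*

*Proof.* Let $\mathcal H$ have $h$ vertices; we may assume that $h$ is large. In each case, we build an instance in which $z(\eta)$ is large if $(\mathcal H,k)$ is positive and small otherwise. Every rule satisfies $z(M)\ge z(\eta)$, and $z(M)$ is computable by linear optimization. The stated guarantee would therefore decide positivity. All comparisons have enough slack to absorb the conversion of Remark 2 with $\tau=\varepsilon/(100n^4)$.

*(i) A single pair.* Set $b:=\max\{h,\lceil(k+1)(1+2/\varepsilon)\rceil\}$, so that $b/(b-k-1)\le1+\varepsilon/2$. A *block* from $v$ to $v'$ has inner vertices $p,u$ and the following arcs:

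- $e=(v,p)$, of length $0$ and cost $b-k-1$;
- $a=(u,v')$, of length $0$ and cost $1$;
- protected arcs $(p,u)$, $(p,v')$, and $(v,u)$, of lengths $0$, $1/b$, and $4$.

A *segment* consists of $b$ blocks in series, in parallel with one copy of $\mathcal H$. Join $s$ to $t$ by $b$ segments in series. Then $n\le4b^2$. Every segment has residual length at most $5$, so all smallest penalties are at most $\gamma:=\min\{5,\psi\}$. Removing one arc $e$ shows that $\gamma\ge3$.

In the positive case, remove $e$ and $a$ from a block, together with at most $k$ arcs that raise the copy of $\mathcal H$ in its segment to length $5$. The $s$–$t$ distance is $5$, and restoring $a$ lowers it to $4$. Hence, $\eta(a,s)\ge1$. Setting $x_a=1/b$ in all $b^2$ blocks gives every segment penalized length at least $1$. Thus, $z(\eta)\ge b$.

In the negative case, let $I$ be feasible and contain the arc $a$ of some block. If $e\notin I$, the block can be crossed at length $1/b$. If $e\in I$, at most $k$ further arcs are removed, so the segment can be crossed through $\mathcal H$ at length at most $4$. After restoring $a$, a route through it still has length at least $4$. In both situations, restoring $a$ saves at most $1/b$, so $\eta(a,s)\le1/b$.

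Now consider the zero-length $s$–$t$ path through all arcs $e$ and $a$. Its penalized length is at most $b$ times the largest ratio of penalty to cost on it. Therefore,
$$
z(\eta)\le b\max\Big\{\frac{\gamma}{b-k-1},\frac1b\Big\}\le\Big(1+\frac\varepsilon2\Big)\gamma.
$$
This instance belongs to the class in (i), and the guarantee would give $z(M)\le(2b/20)\cdot7.5=3b/4$. This separates the two cases.

*(ii) All pairs.* To one copy of $\mathcal H$, add vertices $p,u_1,u_2,o$ and a set $W$ of $N:=h^{\lceil2/\varepsilon\rceil}$ vertices. Set $b:=6k+5$. For $w\in W$ and $j\in\{1,2\}$, add:

- $e_w=(w,p)$, of length $0$ and cost $k+1$;
- $f_j=(s',u_j)$, of length $4$ and cost $k+1$;
- $a_j=(u_j,t')$, of length $0$ and cost $3k+3$;
- protected zero-length arcs $(w,s')$, $(p,u_j)$, $(o,t')$, and $(t',y)$ for all $y\ne t'$;
- protected arcs $(y,o)$ of length $5$ for all $y\notin\{o,t'\}$.

Every pair has a protected path of length at most $5$. Hence, $\eta\le5$, and every pair contributes at most $5$ to $z(\eta)$. No feasible set contains both $a_1$ and $a_2$.

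In the positive case, removing $e_w$, $f_{3-j}$, $a_j$, and at most $k$ suitable arcs of $\mathcal H$ gives $d^I(w,t')=5$. Restoring $a_j$ lowers this distance to $4$, so $\eta(a_j,w)\ge1$. With $x_{a_1}=x_{a_2}=1/2$, every path from $w\in W$ to $t'$ has penalized length at least $1/2$. Every path between distinct vertices of $W$ visits $t'$. Thus, $z(\eta)\ge N(N-1)/2$.

In the negative case, let $w\in W$ and let $I\ni a_j$ be feasible. We claim that $d^I(w,t')\le d^I(w,u_j)$. If $e_w\notin I$, then $d^I(w,t')=0$. Otherwise, a surviving $w$–$u_j$ path either visits $t'$ or uses $f_j$, so it suffices to show $d^I(w,t')\le4$. If $f_{3-j}$ survives, the path through $u_{3-j}$ has length $4$. If it does not, at most $k$ arcs of $\mathcal H$ are removed, and $\mathcal H$ supplies the required path.

The claim gives $\eta(a_j,w)=0$. Routing through $p$, $u_1$, and $t'$ shows that every penalized distance from $w$ is at most $5x_{e_w}$. Since $\sum_wx_{e_w}<6$ and there are $h+4$ other roots, $z(\eta)\le5n(h+10)$.

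The bounds in the two cases differ by a factor $\Omega(n/h)=\Omega(n^{1-\varepsilon/2})$, which exceeds $2n^{1-\varepsilon}$ for large $h$.

*(iii) Arbitrary pairs.* To one copy of $\mathcal H$, add vertices $u_1,u_2,t_1,t_2$ and disjoint sets $W,T$ of size $N:=h+4$. Then $n=3N$. Set $\mathcal K:=W\times(T\cup\{t_1,t_2\})$ and $b:=4k+3$. For $w\in W$, $t\in T$, and $j\in\{1,2\}$, add:

- $a_j=(s',u_j)$, of length $0$ and cost $2k+2$;
- $e_{wj}=(w,t_j)$, of length $0$ and cost $k+1$;
- protected zero-length arcs $(w,s')$, $(u_j,t)$, and $(t',t_j)$;
- a protected arc $(u_j,t_j)$ of length $4$.

At most one of $a_1,a_2$ can be removed. The pairs in $W\times T$ therefore keep distance $0$, and the other requested pairs keep distance at most $5$.

In the positive case, removing $a_j$, $e_{wj}$, and at most $k$ suitable arcs of $\mathcal H$ gives $d^I(w,t_j)=5$. Restoring $a_j$ lowers it to $4$, so $\eta(a_j,w)\ge1$. Setting $x_{a_1}=x_{a_2}=1/2$ gives $z(\eta)\ge N^2/2=n^2/18$.

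In the negative case, a feasible set containing $a_j$ either leaves $e_{wj}$ in place or removes at most $k$ arcs of $\mathcal H$. Hence, $d^I(w,t_j)\le4$, and restoring $a_j$ shortens no requested distance. Thus, $\eta(a_j,w)=0$, and the objective in (1) is at most $5\sum_{w,j}x_{e_{wj}}<20$. The guarantee would give $z(M)\le n^2/20$, which again separates the cases. ∎

### 6.3. A Rule with a Length-Independent Guarantee

The rules of Croella et al. (2026) have no gap guarantee in terms of $n$ alone.

**Example 14.** Let $\mathcal K=\{(s,t)\}$ and $b=3$. For $j=1,2$, take an arc $a_j=(s,u_j)$ of cost $2$ and a protected arc $(u_j,t)$. Add an arc $(t,s)$ of cost $1$. These five arcs have length $1$. Finally, add a protected arc $(s,t)$ of length $\Lambda\ge2$. Then $\psi=z(\eta)=2$.

In the notation of Croella et al. (2026, Sections 5.3 and 5.4), the arc-length bounds $\sigma(a_j)$, $\sigma(s,u_j)$, and $\sigma(s,t)$ are at least $\Lambda$. The flows defining $\mu(a_j)$ and $\mu(s,u_j)$ are infeasible. The flow defining $\mu(s,t)$ has four units, so $\mu(s,t)=\Lambda$. Each of their rules, the hybrid included, thus gives $M(a_j,s)\ge\Lambda-2$. Setting $x_{a_1}=x_{a_2}=1/2$ shows that $z(M)\ge\Lambda/2$.

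A standard bottleneck argument removes this dependence on the lengths. Let $\beta$ be the smallest arc length such that, in the subgraph of arcs with $\ell_a\le\beta$, every cut separating a requested pair costs more than $b$. It exists by Assumption 1 and can be found by minimum-cut computations.

**Corollary 15.** *If $M$ is valid, then so is $M':=\min\{M,(n-1)\beta\}$, and $z(M')\le(1+\sqrt2)\,n\,|\mathcal K|\,\psi$.*

*Proof.* Under every feasible interdiction, each requested pair retains a path of arcs of length at most $\beta$. Hence, $\eta\le\Delta\le(n-1)\beta$, and $M'$ is valid by Proposition 1. By the minimality of $\beta$, some feasible set forces a requested pair to use an arc of length at least $\beta$. Thus, $\beta\le\psi$, and the bound follows from Corollary 4 with $U=(n-1)\psi$. ∎

## 7. Conclusions and Future Work

We determined the order of the worst-case gap that remains after the penalties have been strengthened as far as validity allows. With general lengths and costs, it is $\sqrt n$ for one pair, $n$ for all pairs, and $n^2$ for arbitrary pair sets. Pair-dependent penalties and knapsack inequalities do not change these orders, and the uniform penalty $\Delta$ already achieves them. Unless P = NP, the bound of the smallest penalties is itself hard to approximate within comparable factors.

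Two questions remain open. First, for a single pair, the best gap guarantee of a polynomial-time rule lies between $\Omega(\sqrt n)$ and $O(n)$. By Corollary 4, an efficiently computable bound $U$ with $\psi\le U\le\alpha\psi$ and $\alpha\le n$ would give $O(\sqrt{\alpha n})$. Second, our lower bounds use lengths of very different sizes. They do not cover bounded lengths on well-connected graphs, the setting in which Croella et al. (2026) observe small gaps. Example 11 shows that unit costs, symmetry, and a small budget alone cannot explain those observations.

## References

Altner, D. S., Ö. Ergun, and N. A. Uhan (2010). "The maximum flow network interdiction problem: valid inequalities, integrality gaps, and approximability." *Operations Research Letters* 38(1), 33–38.

Baier, G., T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella (2010). "Length-bounded cuts and flows." *ACM Transactions on Algorithms* 7(1), Article 4.

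Croella, A. L., F. Furini, S. Martin, M. Schmidt, and J. Thürauf (2026). "An effective MILP formulation for the multiple-pairs shortest-path interdiction problem via strengthened penalties." arXiv:2611.41461.

Fattahi, S., J. Lavaei, and A. Atamtürk (2019). "A bound strengthening method for optimal transmission switching in power systems." *IEEE Transactions on Power Systems* 34(1), 280–291.

Fulkerson, D. R. and G. C. Harding (1977). "Maximizing the minimum source-sink path subject to a budget constraint." *Mathematical Programming* 13, 116–118.

Israeli, E. and R. K. Wood (2002). "Shortest-path network interdiction." *Networks* 40(2), 97–111.

Khachiyan, L., E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao (2008). "On short paths interdiction problems: total and node-wise limited interdiction." *Theory of Computing Systems* 43(2), 204–233.

Kleinert, T., M. Labbé, F. Plein, and M. Schmidt (2020). "There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization." *Operations Research* 68(6), 1716–1721.

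Lee, E. (2017). "Improved hardness for cut, interdiction, and firefighter problems." *Proceedings of ICALP 2017*. arXiv:1607.05133.

Leighton, T. and S. Rao (1999). "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms." *Journal of the ACM* 46(6), 787–832.

Lim, C. and J. C. Smith (2007). "Algorithms for discrete and continuous multicommodity flow network interdiction problems." *IIE Transactions* 39(1), 15–26.

Pacheco, B. M., M. Carvalho, and K. Yu (2026). "Valid inequalities for bilevel 0-1 shortest-path problems." arXiv:2611.18537.
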